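# Phantom Solutions in Tensor-Lifted Matrix Sensing: The Limits of Escaping Local Minima via Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor lifting can turn spurious local minima of matrix sensing into strict saddles. The Simulated Oracle Direction (SOD) method of Shen et al. exploits this by simulating descent in the lifted space and projecting the result back. We prove limits on this strategy that hold even when the lifted problem is solved exactly.

First, the lift can have *phantoms*, which are zero-loss tensors other than the lifted ground truth. For each fixed order $l\ge2$, the restricted isometry (RIP) threshold that excludes them in dimension $n$ is $\Theta(n^{-1/2})$. The unlifted problem is benign up to $1/2$.

Second, every rank-one instance can be padded, at an arbitrarily small cost in RIP constant, so that a symmetric phantom projects exactly onto any prescribed nonzero point. This phantom is nearly rank one in spectral norm, and the point can be the spurious minimum that was to be escaped.

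Third, lifted gradient descent can be trapped by high-rank tensors. At RIP constant $5/9$ and every order $l\ge2$, it leaves a randomly perturbed saddle and settles where projection gives no improvement. At every order $l\ge13$, it fails from a random start on an instance with RIP constant below $1/2$.

## 1 Introduction

Rank-one matrix sensing has no spurious local minima when its RIP constant is below $1/2$, and it can have them otherwise [4, 5]. Over-parameterization is a standard response to this barrier. Tensor lifting [2, 3] replaces the unknown vector by a tensor of order $l$, which can expose negative curvature at a spurious solution.

Since the lifted variable is too large to store, Shen et al. [1] only simulate it. They follow a truncated lifted trajectory in a three-dimensional subspace and replace the resulting tensor by a dominant rank-one part. They identify the validity of this projection as their main theoretical question.

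The natural way to improve their results is to make the simulation more faithful: remove the truncation, enlarge the subspace, and ultimately minimize the lifted loss exactly. We show that this route cannot yield a general escape guarantee. The obstruction lies in the lifted landscape itself, where high-rank tensors can fit the data while saying nothing about the signal.

Section 2 reviews earlier work and Section 3 states the results informally. Section 4 determines the RIP threshold for phantoms, and Section 5 constructs symmetric phantoms with a prescribed projection. Section 6 analyzes lifted gradient descent in two case studies. Longer proofs are in the appendices.

### 1.1 Problem Setup and Preliminaries

**Problem Setup.** An *instance* consists of a nonzero $z\in\mathbb R^n$ and an operator $\mathcal A(M)=(\langle A_i,M\rangle)_{i\le m}$ with symmetric $A_i$. With $b=\mathcal A(zz^\top)$, the unlifted and lifted losses of [1] are

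$$h(x)=\tfrac12\|\mathcal A(xx^\top)-b\|^2,\qquad x\in\mathbb R^n,\tag{P1}$$

$$h^l(\mathbf w)=\|\mathcal A^{\otimes l}(\mathbf w\mathbf w^\top)-b^{\otimes l}\|^2,\qquad \mathbf w\in(\mathbb R^n)^{\otimes l}.\tag{P2}$$

Here $\mathcal A^{\otimes l}(\mathbf u\mathbf v^\top)$ has entries $\mathbf u^\top(A_{i_1}\otimes\cdots\otimes A_{i_l})\mathbf v$.

**Short Preliminaries.** The RIP constant $\delta_p(\mathcal A)$ is the least $\delta$ such that $\big|\|\mathcal A(M)\|^2-\|M\|^2\big|\le\delta\|M\|^2$ for all symmetric $M$ of rank at most $p$.

The spectral norm of a tensor is $\|\mathbf w\|_S=\max_{\|u\|=1}|\langle\mathbf w,u^{\otimes l}\rangle|$. A maximizer $u$ gives a best symmetric rank-one approximation $\langle\mathbf w,u^{\otimes l}\rangle u^{\otimes l}=\pm\check x^{\otimes l}$. We call $\check x$ a *projection* of $\mathbf w$.

**Definition 1.1.** A *phantom* is a tensor $\mathbf w\ne\pm z^{\otimes l}$ with $h^l(\mathbf w)=0$.

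### 1.2 Notation

Unmarked norms are Euclidean or Frobenius, and $\|\cdot\|_*$ is the nuclear norm. We write $\mathbb S^n$ for the symmetric matrices. The swap on $\mathbb R^n\otimes\mathbb R^n$ is $F$, so $\Pi=(I+F)/2$ projects onto $\mathbb S^n$. On $\mathbb S^n$, put $\Delta=I-\mathcal A^*\mathcal A$.

For $R\subseteq[l]$, the flattening $\mathbf w_R$ is the matrix whose rows are indexed by the modes in $R$. We view $\mathbf u\otimes\mathbf v$ as an element of $(\mathbb R^n\otimes\mathbb R^n)^{\otimes l}$. If $F_R$ swaps the modes in $R$, then

$$\langle\mathbf u\otimes\mathbf v,F_R(\mathbf u\otimes\mathbf v)\rangle=\langle\mathbf u_R\mathbf u_R^\top,\mathbf v_R\mathbf v_R^\top\rangle\ge0.\tag{1}$$

## 2 Background and Related Work

### 2.1 Over-parameterization in Matrix Sensing

If $\delta_2<1/2$, every second-order critical point of (P1) equals $\pm z$ [5]. The two-dimensional example of [4], which is the basic example of [1], shows that this is sharp. Raising the search rank raises the threshold [6], although it can create spurious minima when RIP fails at the correspondingly higher order [7].

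Tensor lifting was introduced in [2], which studies the Hessian at lifted rank-one points. In [3], gradient descent from a sufficiently small rank-one initialization is studied, with the conclusion that its iterates are nearly rank one in a spectral sense over a finite horizon. These works and [1] concern rank-one and nearly rank-one tensors. To our knowledge, the global minimizers of (P2) have not been examined.

**Remark 2.1.** In rank one, the multi-step theorem of [1] assumes

$$\|\hat x\hat x^\top-zz^\top\|^2\ge\frac{1+\delta_2}{1-\delta_2}\|\hat x\|^2\|z\|^2 .$$

Our spurious minima do not satisfy this, and no local minimizer satisfies it strictly. Indeed, let $\hat x$ be critical and let $z_\perp$ be the component of $z$ orthogonal to it. Then

$$\nabla^2h(\hat x)[z_\perp,z_\perp]=\|\mathcal A(\hat xz_\perp^\top+z_\perp\hat x^\top)\|^2-4h(\hat x),$$

which RIP makes negative under the strict inequality. Our results concern extending the method beyond that hypothesis.

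### 2.2 Tensor Products of Measurement Spaces

Davidson, Marcoux and Radjavi [8, Example 3.11] found a matrix space whose annihilator contains no rank-one matrix, although the annihilator of its tensor square does. Cubitt et al. [9] and Duan and Shi [10] used the same phenomenon for quantum channels, and [9] includes a version based on measure concentration.

Proposition 4.1 adapts their idea of pairing a subspace with its orthogonal complement. The matching lower bound, the symmetric construction at all orders, and the analysis of gradient descent are the new contributions. Section 5 also uses classical polynomial-phase vectors [12] and the idea of randomizing the column signs of a fixed matrix [11].

## 3 Main Results

The first result says when the lift is a correct reformulation at all.

**Theorem 3.1 (Phantom threshold, informal).** *For every fixed $l\ge2$, phantoms first appear at RIP constant $\Theta(n^{-1/2})$. At that scale, lifting can also create spurious local minima in a problem that had none.*

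One might hope to repair this by considering only symmetric tensors that are nearly rank one. The second result rules out that repair.

**Theorem 3.2 (Prescribed projection, informal).** *At every order $l\ge2$, a symmetric global minimizer of (P2) can be arbitrarily close to rank one in spectral norm and project onto any prescribed nonzero point. At every RIP level above $1/2$, this point can be a spurious local minimum of (P1).*

One might still hope that gradient descent avoids such tensors. The third result shows that it can be drawn to high-rank traps.

**Theorem 3.3 (Failure of exact simulation, informal).** *In high dimension, lifted gradient descent can escape a randomly perturbed saddle and then remain in a spurious basin, where the projections of its limit points are no better than the original local minimum. It can also fail from a random start when (P1) is benign.*

The formal statements are Theorems 4.4, 5.3 and 6.3.

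## 4 Phantoms from Order Two (Special Case)

We construct a phantom at order two and extend it to every order. We then prove a matching lower bound, and finally perturb the operator to obtain spurious local minima.

### 4.1 An Operator with a Phantom

**Proposition 4.1.** *For every $n\ge3$ there is an instance with $\delta_p\le Cp/\sqrt n$ for all $p$ that has a phantom orthogonal to $z^{\otimes l}$ at every order $l\ge2$. The constant $C$ is absolute.*

*Proof.* Take $\|z\|=1$. Split $z^\perp$ into two orthogonal subspaces whose dimensions $n_1,n_2$ differ by at most one. Let $W$ act as $+1$ on the first, as $-1$ on the second, and as $0$ on $z$.

Every $M\in\mathbb S^n$ has an orthogonal decomposition

$$M=(z^\top Mz)zz^\top+M_0+M_++M_- .$$

Here $M_0$ couples $z$ to $z^\perp$, while $M_+\in\mathcal E_+$ and $M_-\in\mathcal E_-$ are the diagonal and off-diagonal blocks on $z^\perp$. Thus $WMW=M_+-M_-$. Also,

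$$k:=\dim\mathcal E_+-\dim\mathcal E_-=\tfrac12\big((n_1-n_2)^2+n-1\big)\in[1,n].$$

Let $(O,O'):\mathcal E_+\to\mathcal E_-\oplus\mathbb R^k$ be a Haar-random isometry. Put $G=O'^*e_1$ and define

$$\mathcal A(M)=\big(z^\top Mz+\langle G,M\rangle,\;M_0,\;OM_++M_-\big).$$

Then $b=(1,0,0)$.

**The phantom.** For $A=\mathcal A^*(s,B_0,B)=szz^\top+B_0+(sG+O^*B)+B$, we have

$$\langle A,WAW\rangle=\|sG+O^*B\|^2-\|B\|^2=s^2 .$$

So the symmetric matrix with entries $\operatorname{tr}(A_iWA_jW)$ equals $bb^\top$. This says that $h^2(W)=0$. Consequently $W\otimes z^{\otimes(l-2)}$ is a phantom of order $l$, and it is orthogonal to $z^{\otimes l}$.

**The RIP constant.** For a fixed $M$ of unit norm,

$$|\langle M,\Delta M\rangle|\le2|\langle OM_+,M_-\rangle|+3\|O'M_+\|.$$

The right side is a $5$-Lipschitz function of $(O,O')M_+$. This vector is uniform on a sphere of radius at most one, in a space of dimension at least $(n-1)^2/4$. The right side therefore has mean $O(n^{-1/2})$. By concentration on the sphere [13], it exceeds its mean by $t$ with probability at most $2e^{-cn^2t^2}$.

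The four-linear form $\langle\Delta\Pi(x_1x_2^\top),\Pi(x_3x_4^\top)\rangle$ attains half of its norm with arguments in a $1/8$-net of the unit sphere. Such a net has at most $17^n$ points. Polarization and a union bound, with $t$ a large multiple of $n^{-1/2}$, show that the norm is at most $Cn^{-1/2}$ with positive probability. In that event,

$$|\langle M,\Delta M\rangle|\le Cn^{-1/2}\|M\|_*^2\le Cpn^{-1/2}\|M\|^2$$

for all $M$ of rank at most $p$. ∎

### 4.2 No Phantoms Below the Threshold

**Proposition 4.2.** *If $\delta_2<(l2^ln)^{-1/2}$, the order-$l$ lift has no phantom.*

*Proof.* Let $P$ project onto $\ker\mathcal A\cap\mathbb S^n$, so that $P=P\Delta$ on $\mathbb S^n$. For unit vectors $x,x'$, polarization gives $|\langle\Delta(xx^\top),x'x'^\top\rangle|\le\delta_2$. Hence $\Delta(xx^\top)$ has operator norm at most $\delta_2$ and Frobenius norm at most $\sqrt n\,\delta_2$. Since $\|\Pi(xy^\top)\|_*\le\|x\|\|y\|$,

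$$\|P(xy^\top)\|\le\|\Delta\Pi(xy^\top)\|\le\sqrt n\,\delta_2\|x\|\|y\|.\tag{2}$$

Let $P_i$ apply $P$ in mode $i$. Summing the square of (2) over all pairs of mode-$i$ fibers gives

$$\|P_i(\mathbf u\otimes\mathbf v)\|^2\le n\delta_2^2\|\mathbf u\|^2\|\mathbf v\|^2 .$$

On the other hand, $\Pi^{\otimes l}=2^{-l}\sum_RF_R$, so (1) gives

$$\|\Pi^{\otimes l}(\mathbf u\otimes\mathbf v)\|^2\ge2^{-l}\|\mathbf u\|^2\|\mathbf v\|^2.\tag{3}$$

These projections commute, and $(\Pi-P)^{\otimes l}\succeq\Pi^{\otimes l}-\sum_iP_i$. Therefore

$$\|(\Pi-P)^{\otimes l}(\mathbf u\otimes\mathbf v)\|^2\ge(2^{-l}-ln\delta_2^2)\|\mathbf u\|^2\|\mathbf v\|^2 .$$

The maps $\mathcal A^{\otimes l}$ and $(\Pi-P)^{\otimes l}$ have the same kernel. Thus $\mathcal A^{\otimes l}(\mathbf u\mathbf v^\top)\neq0$ whenever $\mathbf u,\mathbf v\ne0$. The residual in (P2) has this form, with $\mathbf u=\mathbf w-z^{\otimes l}$ and $\mathbf v=\mathbf w+z^{\otimes l}$. ∎

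### 4.3 From Phantoms to Spurious Local Minima

**Proposition 4.3.** *Let $\mathcal T$ be the space of all tensors, or of all symmetric tensors, of order $l$. Suppose that $\delta_2(\mathcal A)<1$ and that $\mathcal T$ contains a phantom. For all small $\mu>0$, the lifted loss $h^l_\mu$ of $\mathcal A_\mu(M)=(\mathcal A(M),\mu\Pi M)$ has a local minimizer on $\mathcal T$ with positive loss.*

*Proof.* By (3),

$$h_\mu^l(\mathbf w)\ge h^l(\mathbf w)+\mu^{2l}2^{-l}\|\mathbf w-z^{\otimes l}\|^2\|\mathbf w+z^{\otimes l}\|^2 .$$

So $h^l_\mu$ is coercive and vanishes only at $\pm z^{\otimes l}$.

The derivative of $\mathbf w\mapsto\mathcal A^{\otimes l}(\mathbf w\mathbf w^\top)$ at $z^{\otimes l}$ is $2B^{\otimes l}$, where $Bv=\mathcal A(zv^\top)$. It is injective because $\delta_2<1$. We can therefore choose small balls around $\pm z^{\otimes l}$ that exclude the phantom and on whose boundaries $h^l\ge\kappa>0$.

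For small $\mu$, the phantom has $h_\mu^l<\kappa$. A minimizer of $h_\mu^l$ over $\mathcal T$ minus the open balls then lies off their boundaries. It is the required local minimizer. ∎

### 4.4 Formal Theorem and Limitations

**Theorem 4.4 (Phantom threshold, formal).** *Let $\delta^\star(n,l)$ be the infimum of $\delta_2$ over instances in dimension $n$ with a phantom of order $l$. There is an absolute constant $C$ such that, for $n\ge3$ and $l\ge2$,*

$$\frac1{\sqrt{l2^l\,n}}\le\delta^\star(n,l)\le\frac C{\sqrt n}.$$

*For large $n$ and every $l\geq 2$, some instance with $\delta_2\le C/\sqrt n$ has a spurious local minimum in (P2) and none in (P1).*

*Proof.* Combine Propositions 4.1–4.3 with $\delta_2(\mathcal A_\mu)\le\delta_2(\mathcal A)+\mu^2$ and the guarantee of [5]. ∎

**Remark 4.5.** Let $H=\mathcal A^*\mathcal A$, with $\delta_2<1$. Then $\operatorname{tr}H\ge(1-\delta_2)n^2/2$, and (2) gives $\|H\|_F\le n(1+\sqrt n\,\delta_2)$. Since $m\ge(\operatorname{tr}H)^2/\|H\|_F^2$, any bound on $\delta_2$ that excludes phantoms forces $m=\Omega(n^2)$. Such a bound cannot justify the lift in the compressive regime.

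The theorem is sharp in $n$, but we do not determine the dependence on $l$. Its phantoms are also far from rank one, and are not symmetric when $l\ge3$. The next section addresses these last two points.

## 5 Symmetric Phantoms with Prescribed Projection (General Case)

Fix an instance $(\mathcal A_0,z)$ in dimension $d$, a nonzero $y\in\mathbb R^d$, and integers $l,p\ge2$. We add to $y^{\otimes l}$ many small rank-one terms in new coordinates. We then design measurements whose products on these terms cancel in groups, leaving exactly what is needed to fit the data.

### 5.1 The Candidate Tensor

Work in $\mathbb R^n=\mathbb R^d\oplus\mathbb R^{2N}$, where $N$ is chosen later. Let $e_j,e_j'$, for $j\in[N]$, be an orthonormal basis of the second summand. Put $J=\{\pm1,\dots,\pm N\}$ and $\zeta_{\pm j}=(e_j\pm ie_j')/\sqrt2$. For $0<\sigma<\|y\|^l$, define the real symmetric tensor

$$\mathbf w=y^{\otimes l}+\sigma\sum_{j\in J}\zeta_j^{\otimes l}.\tag{4}$$

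For a real unit vector $u=(u_0,u_1)$, we have $\sum_j|\zeta_j^\top u|^l\le\|u_1\|^2$. Hence $\|\mathbf w-y^{\otimes l}\|_S\le\sigma$, and

$$|\langle\mathbf w,u^{\otimes l}\rangle|\le|y^\top u_0|^l+\sigma\|u_1\|^2\le\|y\|^l,$$

with equality exactly at $u=\pm y/\|y\|$. So the projection of $\mathbf w$ is $\pm y$.

For any operator $\mathcal A$, extended complex-linearly,

$$\mathcal A^{\otimes l}(\mathbf w\mathbf w^\top)=\mathcal A(yy^\top)^{\otimes l}+2\sigma\sum_j\mathcal A(y\zeta_j^\top)^{\otimes l}+\sigma^2\sum_{j,k}\mathcal A(\zeta_j\zeta_k^\top)^{\otimes l}.\tag{5}$$

### 5.2 Cancelling Vectors and Random Phases

**Lemma 5.1.** *For every prime $q>l$, there are $q^l$ unit vectors $\phi_f\in\mathbb C^{q-1}$ such that $|\langle\phi_f,\phi_{f'}\rangle|\le2l/\sqrt q$ for $f\ne f'$, and*

$$\sum_f\phi_f^{\otimes k}=0\qquad(1\le k\le l).$$

*Proof.* For $f(t)=f_1t+\dots+f_lt^l$ over $\mathbb F_q$, put

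$$\phi_f=(q-1)^{-1/2}\big(e^{2\pi if(t)/q}\big)_{t\in\mathbb F_q^\times}.$$

Weil's bound [12] states that $\big|\sum_{t\in\mathbb F_q}e^{2\pi if(t)/q}\big|\le(l-1)\sqrt q$ when $1\le\deg f\le l<q$. This gives the bound on inner products.

The $(t_1,\dots,t_k)$ entry of $\sum_f\phi_f^{\otimes k}$ vanishes unless $t_1^j+\dots+t_k^j=0$ for all $j\le l$. By Newton's identities, those equations would force $t_1\cdots t_k=0$, which is impossible. ∎

**Lemma 5.2.** *Let $N\ge2$, and partition $\mathcal E\subseteq J\times J$ into groups so that distinct pairs in one group differ in both coordinates. Let $\omega_e$ be independent, mean zero and of modulus one, and let $|\Gamma_{ee'}|\le1$. Define*

$$Z=\sup\Big|\sum_g\sum_{e\ne e'\in g}\Gamma_{ee'}\,\omega_e\bar\omega_{e'}\,(x_1x_2^\top)_e(x_3x_4^\top)_{e'}\Big|,$$

*where $g$ ranges over the groups and the supremum is over unit vectors in $\mathbb C^J$. Then $\mathbb EZ\le C\log^4N$.*

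The proof is deferred to Appendix A.

### 5.3 Construction of the Operator

Let $q$ be a large prime, $D=q^l$ and $N=D^3$. Implied constants below do not depend on $q$.

**Groups.** Call $e=(j,k)$ an *edge* if $1\le j<|k|\le N$, with endpoints $j$ and $|k|$. The edges form a doubled complete graph on $[N]$. Remove matchings of $D$ edges for as long as possible. These matchings are the groups, and $\mathcal E$ is their union.

The remaining edges are covered by fewer than $2D$ vertices, so there are at most $4DN$ of them. Hence there are at least $N(N-1)/D-4N$ groups.

The matrices $E_e=(\zeta_j\zeta_k^\top+\zeta_k\zeta_j^\top)/\sqrt2$ and their conjugates are orthonormal. Every $M\in\mathbb S^n$ therefore decomposes as

$$M=M'+\sum_{e\in\mathcal E}2\operatorname{Re}(M_eE_e),\qquad M_e=\sqrt2\,\bar\zeta_j^\top M\bar\zeta_k,$$

where $M'$ is orthogonal to all $E_e,\bar E_e$ with $e\in\mathcal E$. In particular, $\|M\|^2=\|M'\|^2+2\sum_e|M_e|^2$.

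**Ungrouped entries.** Let $M_0$ be the leading $d\times d$ block of $M$, and put

$$\mathcal A_1(M)=\big(\mathcal A_0(M_0),\,M'-M_0\big),\qquad b=\mathcal A_1(zz^\top).$$

Apply (5) to $\mathcal A_1$ and merge the terms $(j,k)$ and $(k,j)$. The real tensor $\mathbf d=b^{\otimes l}-\mathcal A_1^{\otimes l}(\mathbf w\mathbf w^\top)$ is then a combination of at most $2+5N+8DN$ tensor powers. For large $q$, this is less than the number of groups. Absorbing the coefficients by complex $l$-th roots and padding with zeros, we can write

$$\mathbf d=\sum_g\psi_g^{\otimes l}.$$

The $\psi_g$ have bounded norms. Apart from the two that come from $zz^\top$ and $yy^\top$, they are mutually orthogonal. Thus

$$\Big\|\sum_gc_g\psi_g\Big\|=O(\|c\|)\quad\text{for all complex }c.\tag{6}$$

**Grouped entries.** In each group, assign the $D$ vectors of Lemma 5.1 bijectively to the edges. Let $\omega_e$ be independent uniform $l$-th roots of unity, and let $\iota=(1,i)/\sqrt2$. For $e\in g$, set

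$$a_e=\omega_e(\theta\psi_g+\phi_e\otimes\iota),\qquad\theta=\frac{\sqrt2\,(4\sigma^2)^{-1/l}}q .$$

The vector $\phi_e\otimes\iota$ occupies new measurement coordinates reserved for $g$. Finally, define the real operator

$$\mathcal A(M)=\mathcal A_1(M)+\sum_{e\in\mathcal E}2\operatorname{Re}(M_ea_e).\tag{7}$$

### 5.4 Formal Theorem and Limitations

**Theorem 5.3 (Prescribed projection, formal).** *Fix $\varepsilon>0$ and $0<\sigma<\|y\|^l$. For every sufficiently large prime $q$, some choice of phases in (7) gives an instance $(\mathcal A,z)$ with the following properties.*

1. *The symmetric tensor (4) is a phantom. Its projection is $\pm y$, and $\|\mathbf w-y^{\otimes l}\|_S\le\sigma$.*
2. *$\delta_p(\mathcal A)\le\delta_p(\mathcal A_0)+\varepsilon$.*
3. *On $\mathbb R^d$, the loss $h$ agrees with the original loss $h_0$. If $y$ is a critical point of $h_0$ with positive definite Hessian, then it is one for $h$.*

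*Proof.* **Zero loss.** We have $\mathcal A(E_e)=a_e$ for $e\in\mathcal E$. On $zz^\top$ and on the ungrouped terms of (5), $\mathcal A$ agrees with $\mathcal A_1$.

Expand $\sum_{e\in g}a_e^{\otimes l}$. The phases disappear because $\omega_e^l=1$. By Lemma 5.1, every term containing a factor $\phi_e$ sums to zero. Hence

$$\sum_{e\in g}a_e^{\otimes l}=D\theta^l\psi_g^{\otimes l}.$$

Each grouped edge appears in (5) in two orders and together with its conjugate. The grouped terms therefore contribute

$$4\sigma^2\,2^{-l/2}\operatorname{Re}\sum_{e\in\mathcal E}a_e^{\otimes l}=\operatorname{Re}\mathbf d=\mathbf d .$$

So $\mathcal A^{\otimes l}(\mathbf w\mathbf w^\top)=b^{\otimes l}$. With Section 5.1, this proves the first claim.

**The RIP constant.** Put

$$\ell_g=\sum_{e\in g}\omega_eM_e,\qquad\Phi_g=\sum_{e\in g}\omega_eM_e\phi_e,\qquad\mathcal R(M)=2\theta\operatorname{Re}\sum_g\ell_g\psi_g .$$

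Then $\|\mathcal A(M)\|^2=\|\mathcal A_1(M)+\mathcal R(M)\|^2+2\sum_g\|\Phi_g\|^2$.

Let $M$ have rank at most $p$ and unit norm. Its spectral decomposition gives

$$\Big|\sum_g\sum_{e\ne e'\in g}\Gamma_{ee'}\omega_e\bar\omega_{e'}M_e\bar M_{e'}\Big|\le2Z\|M\|_*^2\le2pZ .$$

Apply Lemma 5.2 with $\Gamma_{ee'}=1$ and with $\Gamma_{ee'}=\sqrt q\,\langle\phi_e,\phi_{e'}\rangle/(2l)$. Some choice of phases makes both suprema $O(\log^4q)$. For this choice, uniformly in $M$,

$$\sum_g|\ell_g|^2=O(\log^4q),\qquad\sum_g\|\Phi_g\|^2=\sum_e|M_e|^2+O(q^{-1/2}\log^4q).$$

By (6), $\|\mathcal R(M)\|=O(q^{-1}\log^2q)$. Consequently, as $q\to\infty$,

$$\|\mathcal A(M)\|^2-\|M\|^2=\|\mathcal A_0(M_0)\|^2-\|M_0\|^2+o(1).$$

Since $M_0$ has rank at most $p$ and norm at most one, the second claim follows.

**The local minimum.** On $\mathbb S^d$, the operator $\mathcal A$ equals $\mathcal A_0$ padded with zeros. The correction $\mathcal R$ depends only on the trailing $2N\times2N$ block. For $v=(v_0,v_1)$, it follows that $\nabla h(y)^\top v=\nabla h_0(y)^\top v_0$ and

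$$\nabla^2h(y)[v,v]=\nabla^2h_0(y)[v_0,v_0]+\big(2\|y\|^2+o(1)\big)\|v_1\|^2 .$$

This proves the third claim. ∎

**Corollary 5.4.** *Fix $l,p\ge2$.*

1. *For every $\delta>0$, some instance with $\delta_p\le\delta$ has a symmetric phantom whose projection is orthogonal to $z$. Another such instance has a spurious local minimum of (P2) over symmetric tensors.*
2. *For every $\delta>1/2$, some instance with $\delta_p\le\delta$ has a spurious local minimum of (P1) that is the projection of a symmetric global minimizer of (P2). This is impossible for $\delta<1/2$.*

*Proof.* For the first part, take $\mathcal A_0$ isometric and $y\perp z$, and then apply Proposition 4.3.

For the second, take $d=2$, $z=e_1$, and the following variant of the example in [4]:

$$\|\mathcal A_0(M)\|^2=2M_{11}^2+2M_{11}M_{22}+2M_{22}^2+2\lambda M_{12}^2,\qquad\lambda>3 .$$

The form has eigenvalues $1,3,\lambda$. After rescaling, its RIP constant is $(\lambda-1)/(\lambda+1)$, which tends to $1/2$ as $\lambda\downarrow3$. The point $y=e_2/\sqrt2$ is critical, with Hessian proportional to $\operatorname{diag}(\lambda-3,4)$. Theorem 5.3 now applies. The impossibility below $1/2$ is [5]. ∎

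The tensor (4) does not involve $z$. For large $q$, the same tensor is therefore a global minimizer for instances with different ground truths. No rule that looks only at the tensor can always recover the signal.

The construction has two limitations. Its dimension grows exponentially with $l$. Also, the remainder $\mathbf w-y^{\otimes l}$ is small in spectral norm but large in Frobenius norm.

## 6 Two Case Studies of Lifted Gradient Descent

We now consider the exact iteration $\mathbf w_{k+1}=\mathbf w_k-\eta\nabla h^l(\mathbf w_k)$, with no truncation and no subspace restriction.

### 6.1 The Instances

Take $z=e_1$ and partition matrices according to $\mathbb R^n=\mathbb Rz\oplus z^\perp$. Choose $\mathcal A$ so that

$$\|\mathcal A(M)\|^2=aM_{11}^2+2cM_{11}\operatorname{tr}M_{22}+\tau(\operatorname{tr}M_{22})^2+2\gamma\|M_{22}\|^2+4\beta\|M_{21}\|^2,\tag{8}$$

with the following parameters.

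| Instance | $a$ | $c$ | $\tau$ | $\gamma$ | $\beta$ | Orders |
|---|---|---|---|---|---|---|
| I | 2 | 1 | 0.5 | 0.75 | 1.6 | $l\ge2$ |
| II | 1.7 | 0.7 | 0.5 | 0.6 | 1.49 | $l\ge13$ |

Both rows satisfy $a=1+c=\tau+2\gamma$, $\tau\le\min(c,\gamma)$ and $c^2\le a\tau$. The last inequality makes (8) positive semidefinite, so $\mathcal A$ exists. Up to scaling, Instance I is the basic example of [1, 4], with its second coordinate replaced by a block and $\beta$ raised from $1.5$ to $1.6$.

**Proposition 6.1.** *After rescaling, Instance I has $\delta_2\le5/9$ and Instance II has $\delta_2\le99/199<1/2$. In Instance I, every $\hat x\perp z$ with $\|\hat x\|^2=1/2$ is a spurious local minimum and minimizes $h$ on $z^\perp$. Its lift $\hat x^{\otimes l}$ is a strict saddle for every $l\ge2$.*

The proof is in Appendix B.1. Rescaling only multiplies the losses by constants, so we keep the normalization (8).

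### 6.2 A Basin of High-Rank Tensors

Define the flattening norm

$$\|\mathbf w\|_{\rm fl}=\max_{\emptyset\ne R\subsetneq[l]}\|\mathbf w_R\|_{\rm op}.$$

Let $\mathcal U=(z^\perp)^{\otimes l}$, and write $\mathbf w=\mathbf u+\mathbf v$ with $\mathbf u\in\mathcal U$ and $\mathbf v\perp\mathcal U$. Put

$$\Lambda=\tau^l+2\gamma^l,\qquad r_*^2=c^l/\Lambda,\qquad h_*=a^l-c^{2l}/\Lambda>0,$$

$$\Psi(\mathbf w)=(\|\mathbf u\|^2-r_*^2)^2+\|\mathbf u\|_{\rm fl}^4+\|\mathbf v\|^2 .$$

**Proposition 6.2.** *For each instance and each listed order, there are constants $\kappa>0$ and $0<\varepsilon_0<\min(1,r_*^4)$, independent of $n$, such that $\Psi(\mathbf w)\le\varepsilon_0$ implies*

$$h^l(\mathbf w)\ge h_*+\kappa\Psi(\mathbf w),\qquad\langle\nabla h^l(\mathbf w),\mathbf v\rangle\ge\kappa\|\mathbf v\|^2 .$$

*Moreover, $h^l(\mathbf w)\to h_*$ as $\Psi(\mathbf w)\to0$, uniformly in $n$.*

The proof is in Appendix B.2. The mechanism is that a tensor with small flattening norm pays a small quartic cost. It can therefore grow until its interaction with $z$ blocks every direction involving the signal.

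### 6.3 Formal Theorem and Limitations

**Theorem 6.3 (Failure of exact simulation, formal).** *In Instance I, let $\hat x$ be as in Proposition 6.1. In Instance II, let $\hat x=0$. For each listed order and each $\alpha>0$, there are $\varepsilon,\eta_0>0$, independent of $n$, with the following property. Suppose that*

$$\mathbf w_0=\hat x^{\otimes l}+\boldsymbol\xi,\qquad\big|\|\boldsymbol\xi\|-\alpha\big|\le\varepsilon,\qquad\|\boldsymbol\xi\|_{\rm fl}\le\varepsilon,\qquad0<\eta\le\eta_0 .$$

1. *The iterates are bounded. Every limit point lies in $\mathcal U$, has loss at least $h_*$, and has all its projections in $z^\perp$.*
2. *Every continuous path from a sufficiently late iterate to $\pm z^{\otimes l}$ must raise the loss by at least $\kappa\varepsilon_0/2$.*
3. *In Instance I, $\lim_kh^l(\mathbf w_k)<h^l(\hat x^{\otimes l})$, but every projection $\check x$ of a limit point has $h(\check x)\ge h(\hat x)$.*

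The proof is in Appendix B.3.

**Remark 6.4.** Let $\boldsymbol\xi$ be uniform on the sphere of radius $\alpha$, among either all tensors or symmetric tensors. Then the hypothesis holds with probability tending to one as $n\to\infty$. Indeed, a standard Gaussian tensor has flattening norm $O(n^{(l-1)/2})$ [13], and symmetrization does not increase this norm. Its Frobenius norm is of order $n^{l/2}$ before and after symmetrization. Adding the oracle step $\rho z^{\otimes l}$ of [1], with $|\rho|\le\varepsilon/2$, does not change the conclusion.

The order of the limits matters: $\alpha$ is fixed before $\rho$ is taken small and $n$ large. Thus the theorem does not cover the small rank-one initialization of [3] or the noiseless SOD step. In Instance I, the oracle direction is in fact $z$ itself, and it is the lifted dynamics that fail to exploit it robustly. We do not claim that $5/9$, $99/199$ or $13$ is optimal.

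## 7 Conclusions

Negative curvature at a lifted spurious solution does not make the lifted problem a reliable guide. An RIP bound certifies its global minimizers only at the scale $n^{-1/2}$. At any constant RIP level, even a symmetric, spectrally near-rank-one tensor of zero loss can project to an arbitrary point. Exact lifted gradient descent can also fail where the original problem is benign.

A general escape guarantee must therefore use more than RIP and descent of the lifted loss. It could, for example, control the tensor rank or bound the unlifted loss directly. The exact RIP thresholds for the two dynamical failures in Section 6 remain open.

## Appendix A: Additional Details of Section 5

We prove Lemma 5.2. For fixed complex coefficients, Hoeffding's inequality gives

$$\mathbb P\Big(\Big|\sum_ec_e\omega_e\Big|>t\Big)\le4\exp\Big(-\frac{t^2}{4\sum_e|c_e|^2}\Big).\tag{9}$$

**Decoupling.** Let $I$ be a uniformly random subset of $\mathcal E$. The form defining $Z$ is four times the average of its restriction to $e\in I$, $e'\notin I$. It therefore suffices to bound the expected supremum $Z_I$ of this restriction for each fixed $I$.

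**Flat vectors.** Call a real unit vector *flat* if its nonzero entries have equal modulus. A real unit vector with sorted moduli $x_1^*\ge x_2^*\ge\cdots$ is a nonnegative combination of flat vectors with total weight

$$\sum_k(x_k^*-x_{k+1}^*)\sqrt k=\sum_kx_k^*(\sqrt k-\sqrt{k-1})\le C\sqrt{\log N}.$$

After separating real and imaginary parts, we may thus take all four vectors flat, at the cost of a factor $C\log^2N$. At most $(8N)^k\le N^{4k}$ flat vectors have support size at most $k$.

Let $k$ be the larger support size of $x_1,x_2$, and put $\mu_g=\sum_{e\in g}|(x_1x_2^\top)_e|^2$. A group meets each row and column at most once. Hence

$$\mu_g\le1/k,\qquad\sum_g\mu_g\le1 .$$

Define $k'$ and $\mu_g'$ from $x_3,x_4$ in the same way. We treat $k'\le k$. The other case follows by exchanging $I$ with its complement.

**Phases outside $I$.** For $e\in g\cap I$, put

$$c_e=\sum_{e'\in g\setminus I}\Gamma_{ee'}\bar\omega_{e'}(x_3x_4^\top)_{e'} .$$

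Let $m_g=\max_{e\in g\cap I}|c_e|$, with $m_g=0$ if $g\cap I$ is empty. Groups with $\mu'_g=0$ have $m_g=0$ and can be ignored. For the others, (9) gives $\mathbb P(m_g^2>t\mu_g')\le8Ne^{-t/4}$, and so

$$\mathbb E\exp\frac{m_g^2}{C_1\mu_g'\log N}\le2$$

for an absolute constant $C_1$. Since $k'\mu_g'\le1$, Jensen's inequality and independence of the groups give

$$\mathbb E\exp\frac{k'\sum_gm_g^2}{C_1\log N}\le\prod_g2^{k'\mu_g'}\le2^{k'} .$$

Apply Markov's inequality and a union bound over $k'$ and the at most $N^{8k'}$ flat pairs. With probability at least $1-N^{-2}$,

$$\sum_gm_g^2\le C_2\log^2N\quad\text{for all flat }x_3,x_4.\tag{10}$$

**Phases inside $I$.** Condition on phases outside $I$ that satisfy (10). The restricted form is $\sum_{e\in I}\omega_e(x_1x_2^\top)_ec_e$. Its squared coefficients sum to at most

$$\sum_g\mu_gm_g^2\le C_2k^{-1}\log^2N .$$

Apply (9) and a union bound over $k$ and the at most $N^{16k}$ flat quadruples with $k'\le k$. With probability at least $1-N^{-2}$, all these sums have modulus at most $C_3\log^{3/2}N$.

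Combining the two cases, $Z_I\le C\log^{7/2}N$ with probability at least $1-4N^{-2}$. Since always $Z_I\le4N^2$, the lemma follows. ∎

## Appendix B: Additional Details of Section 6

Put $T(\mathbf w_1,\dots,\mathbf w_4)=\langle\mathcal A^{\otimes l}(\mathbf w_1\mathbf w_2^\top),\mathcal A^{\otimes l}(\mathbf w_3\mathbf w_4^\top)\rangle$ and $Q=\operatorname{diag}(a,cI)$. Then

$$h^l(\mathbf w)=T(\mathbf w,\mathbf w,\mathbf w,\mathbf w)-2\langle\mathbf w,Q^{\otimes l}\mathbf w\rangle+a^l.\tag{11}$$

The form $T$ is the $l$-th tensor power of the following form on vectors $x_i=(s_i,y_i)\in\mathbb R\oplus z^\perp$:

$$\begin{aligned}
&a\,s_1s_2s_3s_4+c\,(s_1s_2\,y_3\cdot y_4+s_3s_4\,y_1\cdot y_2)+\tau\,(y_1\cdot y_2)(y_3\cdot y_4)\\
&\quad+\gamma\,\big[(y_1\cdot y_3)(y_2\cdot y_4)+(y_1\cdot y_4)(y_2\cdot y_3)\big]\\
&\quad+\beta\,(s_1y_2+s_2y_1)\cdot(s_3y_4+s_4y_3).
\end{aligned}\tag{12}$$

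Every term contains an even number of the $s_i$. Consequently $\nabla h^l(\mathbf u)\in\mathcal U$ for $\mathbf u\in\mathcal U$.

### B.1 Proof of Proposition 6.1

A plane containing the range of $M$ has an orthonormal basis $u_1,u_2$ with $u_2\perp z$. Put $t=(u_1^\top z)^2$ and write

$$M=\mu_1u_1u_1^\top+\mu_2u_2u_2^\top+\mu_3(u_1u_2^\top+u_2u_1^\top)/\sqrt2 .$$

Then $\|M\|^2=\mu_1^2+\mu_2^2+\mu_3^2$, and (8) equals

$$A_t\mu_1^2+2C_t\mu_1\mu_2+a\mu_2^2+\big(2\gamma(1-t)+2\beta t\big)\mu_3^2,$$

where $A_t=a+(4\beta-2)t(1-t)$ and $C_t=ct+\tau(1-t)$.

This is at least $\|M\|^2$, because $A_t-1\ge a-1=c\ge C_t\geq 0$ and $2\gamma,2\beta\ge1$.

For the upper bound, take $L=3.5$ in Instance I and $L=2.98$ in Instance II. Then $L>a$ and $L\ge2\beta\ge2\gamma$. With $t=\frac12+s$, the quantity $(L-A_t)(L-a)-C_t^2$ equals, respectively,

$$0.0375-0.75s+6.35s^2\qquad\text{and}\qquad0.0112-0.24s+5.0288s^2 .$$

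Both quadratics have negative discriminant, so the form is at most $L\|M\|^2$. Rescaling gives $\delta_2\le(L-1)/(L+1)$.

In Instance I,

$$2h(s,y)=\tfrac32+2\big(\|y\|^2-\tfrac12\big)^2+(8.4\|y\|^2-4)s^2+2s^4 ,$$

which proves the claims about $\hat x$. By (11) and (12), $\hat x^{\otimes l}$ is critical. The coefficient of $\rho^2$ in $h^l(\hat x^{\otimes l}+\rho z^{\otimes l})$ is $2(2^{-l}+2\cdot0.8^l-2^l)$, which is negative for $l\ge2$. ∎

### B.2 Proof of Proposition 6.2

Implied constants in this proof do not depend on $n$.

**Contractions.** Expanding (12) in every mode writes $T$ as a weighted sum of $10^l$ contractions. In each mode, a contraction projects each tensor onto $z$ or $z^\perp$ and pairs the four tensors in one of three ways. Call it *uniform* if the pairing is the same in all modes. We use the following bound.

> **(∗)** Every contraction has modulus at most $\prod_i\|\mathbf w_i\|$. For a non-uniform contraction, any one factor $\|\mathbf w_i\|$ can be replaced by $\|\mathbf w_i\|_{\rm fl}$.

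To prove this, note that the projections increase neither norm. Let $R$ be the set of modes that pair $\mathbf w_i$ with $\mathbf w_j$. In those modes the other two tensors, $\mathbf w_{i'}$ and $\mathbf w_{j'}$, are paired with each other. Contract both pairs along $R$ and apply Cauchy–Schwarz to the remaining indices. This gives the bound

$$\|(\mathbf w_i)_R^\top(\mathbf w_j)_R\|\;\|(\mathbf w_{i'})_R^\top(\mathbf w_{j'})_R\|.$$

In the non-uniform case, $j$ can be chosen so that $R$ is nonempty and proper, and (∗) follows. In particular, all derivatives of $h^l$ are bounded on balls, independently of $n$.

**The loss on $\mathcal U$.** On $z^\perp$, the form (12) equals $\langle y_1\otimes y_4,(K_1+K_2)(y_3\otimes y_2)\rangle$, where

$$K_1=\gamma I+\tau F,\qquad K_2=\gamma\operatorname{vec}(I)\operatorname{vec}(I)^\top .$$

Both are positive semidefinite, since $\tau\le\gamma$. Hence $(K_1+K_2)^{\otimes l}\succeq K_1^{\otimes l}+K_2^{\otimes l}$. By (1),

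$$T(\mathbf u,\mathbf u,\mathbf u,\mathbf u)\ge\sum_R\tau^{|R|}\gamma^{l-|R|}\|\mathbf u_R\mathbf u_R^\top\|^2+\gamma^l\|\mathbf u\|^4\ge\Lambda\|\mathbf u\|^4+\tau^l\|\mathbf u\|_{\rm fl}^4 .$$

Substituting into (11) gives

$$h^l(\mathbf u)\ge h_*+\Lambda(\|\mathbf u\|^2-r_*^2)^2+\tau^l\|\mathbf u\|_{\rm fl}^4.\tag{13}$$

For bounded $\mathbf u$, (∗) also gives $T(\mathbf u,\mathbf u,\mathbf u,\mathbf u)=\Lambda\|\mathbf u\|^4+O(\|\mathbf u\|_{\rm fl})$. Together with the derivative bounds, this proves the last claim of the proposition.

**Directions involving $z$.** For bounded arguments,

$$h^l(\mathbf u+\mathbf v)=h^l(\mathbf u)+2B+O(\|\mathbf v\|^3),\qquad\langle\nabla h^l(\mathbf u+\mathbf v),\mathbf v\rangle=4B+O(\|\mathbf v\|^3),\tag{14}$$

where

$$B=T(\mathbf u,\mathbf u,\mathbf v,\mathbf v)+2T(\mathbf u,\mathbf v,\mathbf u,\mathbf v)-\langle\mathbf v,Q^{\otimes l}\mathbf v\rangle .$$

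Write $\mathbf v=\sum_{k=1}^l\mathbf v^{(k)}$, where $\mathbf v^{(k)}$ has $z$ in exactly $k$ modes and $z^\perp$ in the others. Uniform contractions that pair $\mathbf u$ with $\mathbf v$ vanish. Those that pair $\mathbf u$ with $\mathbf u$ contribute

$$\|\mathbf u\|^2\sum_k(c^k\tau^{l-k}+2\beta^k\gamma^{l-k})\|\mathbf v^{(k)}\|^2$$

to $B$. The non-uniform ones contribute $O(\|\mathbf u\|_{\rm fl}\|\mathbf v\|^2)$. With $\vartheta=\tau^l/\Lambda$, we obtain

$$B=\sum_{k=1}^lc^{l-k}\Big[\vartheta\Big(\frac{c^2}\tau\Big)^k+(1-\vartheta)\Big(\frac{c\beta}\gamma\Big)^k-a^k\Big]\|\mathbf v^{(k)}\|^2+O(\Psi^{1/4})\|\mathbf v\|^2 .$$

By convexity of $x\mapsto x^k$, every bracket is positive if the one with $k=1$ is. We check this in each instance.

- In Instance I, $c^2/\tau=2=a$ and $c\beta/\gamma=32/15>a$.
- In Instance II, $a-c^2/\tau=0.72$ and $c\beta/\gamma-a>0.038$. For $l\ge13$ we have $\vartheta/(1-\vartheta)=\frac12(5/6)^l<0.047$, and $0.72\cdot0.047<0.038$.

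Thus $B$ is at least a positive constant times $\|\mathbf v\|^2$ when $\Psi$ is small. Equations (13) and (14) complete the proof. ∎

### B.3 Proof of Theorem 6.3

Constants may now also depend on $\alpha$.

**Reduction to two variables.** Contracting one mode of $\boldsymbol\xi$ with $z$ gives a tensor of norm at most $\varepsilon$. So $\boldsymbol\xi$ is within $\sqrt l\,\varepsilon$ of $\mathcal U$. For small $\varepsilon$ we can write $\boldsymbol\xi=\alpha\mathbf f+O(\varepsilon)$, where $\mathbf f\in\mathcal U$ is a unit tensor with $\|\mathbf f\|_{\rm fl}=O(\varepsilon)$.

Write $\hat x=\|\hat x\|e$ with a unit vector $e\perp z$, and let $\mathbf e=e^{\otimes l}$. Then $\langle\mathbf e,\mathbf f\rangle=O(\varepsilon)$.

Let $\mathbf w=s_1\mathbf e+s_2\mathbf f$ with bounded coefficients, and let $\mathbf x\in\mathcal U$ be a unit tensor. The uniform contractions in $T(\mathbf w,\mathbf w,\mathbf w,\mathbf x)$ sum to $\Lambda\|\mathbf w\|^2\langle\mathbf w,\mathbf x\rangle$. The non-uniform ones have total weight $(\tau+2\gamma)^l-\Lambda=a^l-\Lambda>0$. By (∗), each of them equals $s_1^3\langle\mathbf e,\mathbf x\rangle+O(\varepsilon)$. Therefore

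$$-\nabla h^l(\mathbf w)=G_1\mathbf e+G_2\mathbf f+O(\varepsilon),$$

where

$$G_1=4s_1(c^l-a^ls_1^2-\Lambda s_2^2),\qquad G_2=4s_2(c^l-\Lambda s_1^2-\Lambda s_2^2).$$

The system $\dot s=G(s)$ is the gradient flow of a coercive polynomial. Its only equilibria are $(0,0)$, $(\pm(c/a)^{l/2},0)$ and $(0,\pm r_*)$. Start it at $(\|\hat x\|^l,\alpha)$. Then $s_2$ stays positive, $|s_1|/s_2$ is nonincreasing, and the origin is repelling. Hence $s(t)\to(0,r_*)$.

**Entering the basin.** Put $\bar{\mathbf w}(t)=s_1(t)\mathbf e+s_2(t)\mathbf f$ and $d_k=\|\mathbf w_k-\bar{\mathbf w}(k\eta)\|$. We have $d_0=O(\varepsilon)$. While $d_k\le1$, the derivative bounds give

$$d_{k+1}\le(1+C\eta)d_k+C\eta(\varepsilon+\eta).$$

So $d_k=O(\varepsilon+\eta)$ on any fixed time interval.

Choose the interval long, and then choose $\varepsilon$ and $\eta_0$ small. Some iterate then has $\Psi$ as small as we wish. By Proposition 6.2, we can arrange that it satisfies

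$$\Psi(\mathbf w_k)\le\varepsilon_0/2,\qquad h^l(\mathbf w_k)\le h_*+\kappa\varepsilon_0/2.\tag{15}$$

In Instance I we can also arrange $h^l(\mathbf w_k)<h^l(\hat x^{\otimes l})$, because $h^l(\hat x^{\otimes l})=a^l-c^{2l}/a^l>h_*$.

**Staying in the basin.** For small $\eta_0$, a step from a point satisfying (15) lands in $\{\Psi\le\varepsilon_0\}$ and lowers the loss by at least $\frac\eta2\|\nabla h^l(\mathbf w_k)\|^2$. The first inequality of Proposition 6.2 then restores (15). So (15) holds for all later iterates, their loss is at least $h_*$, and $\nabla h^l(\mathbf w_k)\to0$.

The second inequality of Proposition 6.2 now shows that the distance from $\mathbf w_k$ to $\mathcal U$ tends to zero. Every projection of a tensor in $\mathcal U$ lies in $z^\perp$. This proves the first claim.

Since $\Psi(\pm z^{\otimes l})\ge1$, every path from a late iterate to $\pm z^{\otimes l}$ crosses $\{\Psi=\varepsilon_0\}$. The loss there is at least $h_*+\kappa\varepsilon_0$, which proves the second claim.

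Finally, in Instance I the loss stays below $h^l(\hat x^{\otimes l})$, and $\hat x$ minimizes $h$ on $z^\perp$. This proves the third claim. ∎
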